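\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\T}{T}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{For exponentially decaying windows, finitely many frequency bins determine bandlimited mixed states of given rank in every dimension}
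\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider short-time Fourier transform magnitudes of bandlimited functions on $\bbR^d$, sampled at twice the Nyquist rate in each coordinate. For every non-zero square-integrable window with real-analytic Fourier transform, almost every choice of $3d+2$ frequency bins determines all bandlimited signals up to global phase. The same holds for bandlimited mixed states of rank at most $r$, with a number of bins that depends only on $d$ and $r$ and is $6r+2$ in the plane. For a suitable window arbitrarily close to the Gaussian, the number of bins does not depend on the dimension: four suffice for signals and $4r^2$ for mixed states. The Gaussian itself needs $d+1$ bins for signals.
\end{abstract}

\section{Introduction}

The \emph{short-time Fourier transform} (STFT) of $f \in L^2(\bbR^d)$ with window $g \in L^2(\bbR^d)$ is
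\begin{equation*}
    \calV_g f(x,\omega) := \int_{\bbR^d} f(t) \overline{g(t-x)} \rme^{-2\pi\rmi t\cdot\omega} \dd t, \qquad x,\omega \in \bbR^d.
\end{equation*}
We ask in how many \emph{frequency bins} $\omega$ the magnitude $\abs{\calV_g f}$ has to be measured in order to determine a bandlimited $f$. We also allow $f = (f_1,\dots,f_r)$ to have $r$ components, of which only the total intensity $\abs{\calV_g f}^2 := \sum_i \abs{\calV_g f_i}^2$ is observed. The object to be recovered is then the \emph{mixed state} $\sum_i f_i \otimes \overline{f_i}$. This is the usual model for partial coherence and for fluctuating specimens in diffraction imaging \cite{TM}.

For the Gaussian window and $d = r = 1$, the answer is known. Alaifari and Wellershoff \cite{AW} recovered real-valued signals from one bin, and Grohs and Liehr \cite{GL} recovered complex-valued ones from infinitely many. Wellershoff \cite{W} then showed that any two bins suffice. His proof compares the moduli of one entire function on two parallel lines and is thereby tied to the Gaussian; a recent wavelet analogue \cite{LNWZ} also proceeds by reduction to the Gaussian. For large classes of windows on $\bbR^d$, uniqueness was obtained by Grohs, Liehr and Shafkulovska \cite{GLS} from the completeness of systems of translates, which takes infinitely many bins.

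Each bin multiplies the spectrum of $f$ by a mask, so the question is also one about coded diffraction patterns. When the masks can be chosen freely, Jaming and Rathmair \cite{JR} determine all of $L^2(\bbR^d)$ from $2d+1$ patterns. Fannjiang \cite{F} needs only two, but for a fixed finite array and a random mask.

In this paper, we prove the following. In each statement, the signals have bandwidth $B$ in every coordinate, the magnitudes are sampled on $\frac{1}{4B}\bbZ^d$ in every bin, and the same bins work for all signals and all $B > 0$.
\begin{itemize}
    \item Let $g \neq 0$ have a real-analytic Fourier transform, as every compactly supported or exponentially decaying window does. Then, almost every choice of $N(d,r)$ bins determines all mixed states of rank at most $r$ (Theorem~\ref{thm:main}). The number $N(d,r)$ is explicit and does not depend on $g$. In particular, $N(d,1) = 3d+2$ and $N(2,r) = 6r+2$.
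    \item The Gaussian needs exactly $d+1$ bins when $r = 1$, and exactly $2r$ bins when $d = 1$ (Theorem~\ref{thm:gauss}). So $N(d,1)$ and $N(1,r) = 4r+1$ are optimal up to a factor of three.
    \item For a suitably twisted Gaussian, the dependence on the dimension disappears. Four equally spaced bins on a line determine all signals, and $4r^2$ such bins determine all mixed states of rank at most $r$ (Theorem~\ref{thm:twisted}). The twist may be arbitrarily small.
\end{itemize}
These are uniqueness statements. We do not address stability, and we do not know the best possible values of $N(d,r)$ or whether the number $4r^2$ can be lowered.

The uniqueness statements all rest on one principle (Theorem~\ref{thm:criterion}): for real-analytic masks, recovering compactly supported kernels of low rank reduces to a linear problem about distributions supported at a few points. For finite matrices, the corresponding reduction is well known: the outermost non-zero diagonal of a matrix of rank $n$ has at most $n$ non-zero entries \cite{CMW,FS,HMW}. An integrable kernel has no outermost diagonal, and it may vanish to infinite order or oscillate wildly at the edge of its support. Most of our work goes into finding a substitute.

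\begin{remark}
    Exchanging time and frequency turns bandlimited signals into compactly supported objects, and frequency bins into the probe positions of ptychography. Theorem~\ref{thm:main} then applies to every known non-zero real-analytic probe in $L^2(\bbR^2)$, and hence to every probe formed by a bounded aperture. It says that the diffraction patterns at almost any eight positions determine every compactly supported object in $L^2(\bbR^2)$ up to global phase.
\end{remark}

\subsection*{Notation}

We write $\widehat f(\xi) = \int f(t) \rme^{-2\pi\rmi t\cdot\xi} \dd t$ and $\T_\ell f = f(\cdot - \ell)$. The product $z \cdot w = \sum_\nu z_\nu w_\nu$ is bilinear, also for complex vectors, and $\abs{\cdot}$ is the Euclidean norm. The integrable functions on $\bbR^d$ with compact (essential) support form the space $L^1_c$. The \emph{Laplace transform} of $a \in L^1_c$ is denoted by the corresponding capital letter,
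\begin{equation*}
    A(z) := \int_{\bbR^d} a(x) \rme^{z\cdot x} \dd x, \qquad z \in \bbC^d.
\end{equation*}
Real-analytic functions may be complex-valued. Constants $C$ may change from line to line.

\subsection*{Definitions and basic notions}

The \emph{Paley--Wiener space} $\PW_B$ consists of the $f \in L^2(\bbR^d)$ with $\supp \widehat f \subset [-B,B]^d$. For $f,h \in (\PW_B)^r$, we write $f \sim h$ if $f = Uh$ for a unitary matrix $U \in \bbC^{r\times r}$. Since families of vectors in $\bbC^r$ with equal inner products differ by a unitary map, this holds if and only if $\sum_i f_i \otimes \overline{f_i} = \sum_i h_i \otimes \overline{h_i}$. For $r=1$, it is agreement up to global phase. We call $\Omega \subset \bbR^d$ \emph{$r$-determining} for $g$ if, for all $B > 0$ and all $f,h \in (\PW_B)^r$,
\begin{equation*}
    \abs{\calV_g f} = \abs{\calV_g h} \mbox{ on } \tfrac{1}{4B}\bbZ^d \times \Omega \quad \implies \quad f \sim h.
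\end{equation*}

A \emph{kernel of rank at most $n$} is a function $K(x,y) = \sum_{i=1}^n a_i(x) b_i(y)$ with $a_i,b_i \in L^1_c$. It is \emph{invisible} to a continuous \emph{mask} $m : \bbR^d \to \bbC$ if
\begin{equation}\label{eq:invisible}
    \iint K(x,y)\, m(x) \overline{m(y)}\, \rme^{z\cdot(x-y)} \dd x \dd y = 0, \qquad z \in \bbC^d.
\end{equation}

A finitely supported distribution $\tau$ on $\bbR^d$ is \emph{$n$-sparse} if its products with polynomials form a space of dimension at most $n$. Multiplication by suitable polynomials separates the points of the support. Moreover, multiplying the distribution $\varphi \mapsto (p(\partial)\varphi)(x_0)$ by $(x - x_0)_\nu$ replaces the polynomial $p$ by $\partial_\nu p$. So the $n$-sparse distributions are those of the form
\begin{equation}\label{eq:sparse}
    \tau(\varphi) = \sum_{i=1}^k (p_i(\partial)\varphi)(x_i), \qquad p_i \in P_i,
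\end{equation}
where the points $x_i \in \bbR^d$ are distinct and the $P_i$ are differentiation-invariant spaces of polynomials whose dimensions $n_i \geq 1$ add up to at most $n$. Note that the elements of $P_i$ have degree less than $n_i$. In particular, a $2$-sparse distribution is a combination of two Dirac masses or has order at most one at a single point.

Finally, we recall the Titchmarsh--Lions theorem \cite[Theorem~4.3.3]{H}: for $a,b \in L^1_c$,
\begin{equation}\label{eq:lions}
    \conv \supp (a \ast b) = \conv \supp a + \conv \supp b.
\end{equation}

\section{Preliminaries}

The argument has four steps.
\begin{enumerate}
    \item Two mixed states with the same samples give a kernel of rank at most $2r$ that is invisible to one mask per bin.
    \item After multiplication by well-chosen exponentials, every finite-dimensional subspace of $L^1_c$ converges to a space of sparse distributions, provided that we test against real-analytic functions only.
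    \item Invisibility survives this limit and yields a sparse distribution that annihilates the products $m \T_\ell \overline m$ for some lag $\ell$.
    \item Sparse distributions depend on finitely many parameters, so finitely many generic bins rule them out.
\end{enumerate}

Item 1 is the sampling argument of \cite{AW,W}.

\begin{lemma}\label{lem:reduction}
    Let $g \in L^2(\bbR^d)$ have a continuous Fourier transform, and let $f,h \in (\PW_B)^r$ satisfy $\abs{\calV_g f} = \abs{\calV_g h}$ on $\frac{1}{4B}\bbZ^d \times \{\omega\}$. Then, the kernel
    \begin{equation*}
        K := \sum_{i=1}^r \Big( \widehat f_i \otimes \overline{\widehat f_i} - \widehat h_i \otimes \overline{\widehat h_i} \Big)
    \end{equation*}
    is invisible to $m_\omega := \T_\omega \overline{\widehat g}$. Moreover, $K = 0$ if and only if $f \sim h$.
\end{lemma}

\begin{proof}
    By Plancherel's theorem, $\abs{\calV_g f_i(x,\omega)} = \abs{\int \widehat f_i(\xi) m_\omega(\xi) \rme^{2\pi\rmi x\cdot\xi} \dd \xi}$. Hence, $\abs{\calV_g f(\cdot,\omega)}^2 - \abs{\calV_g h(\cdot,\omega)}^2$ lies in $\PW_{2B}$ and vanishes identically by the sampling theorem. This is \eqref{eq:invisible} for $z \in \rmi\bbR^d$, and the left-hand side of \eqref{eq:invisible} is entire. The last claim follows by Fourier inversion.
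\end{proof}

Item 2 takes longer. We first treat functions whose supports have a common tip. Fix a unit vector $\theta \in \bbR^d$ and let
\begin{equation*}
    \calA := \big\{ a \in L^1_c \,;\, \supp a \subset \{x \,;\, \theta\cdot x < 0\} \cup \{0\} \big\}.
\end{equation*}
This is an algebra under convolution, and the operators $X_\nu a(x) := x_\nu a(x)$ are derivations of it. We call $a \in \calA$ \emph{essential} if $0 \in \supp a$, and \emph{negligible} otherwise. A negligible function vanishes on $\{\theta\cdot x > -\delta\}$ for some $\delta > 0$. By \eqref{eq:lions}, a convolution is essential if and only if all its factors are. The next lemma says that Wronskians detect linear dependence near the tip.

\begin{lemma}\label{lem:wronskian}
    Let $a,e \in \calA$, with $e$ essential. If $e \ast X_\nu a - a \ast X_\nu e$ is negligible for $\nu = 1,\dots,d$, then $a - \lambda e$ is negligible for some $\lambda \in \bbC$.
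\end{lemma}

\begin{proof}
    Choose $\delta > 0$ such that these $d$ functions vanish on $\{\theta\cdot x > -\delta\}$, and write $\equiv$ for equality almost everywhere on this half-space. This relation is preserved by $X_\nu$ and by convolution with elements of $\calA$. By \eqref{eq:lions}, a factor $e$ can be cancelled from it.

    Suppose that $e \ast a' \equiv a \ast e'$ for some $a',e' \in \calA$. Then,
    \begin{equation*}
        e \ast X_\nu e \ast a' \equiv X_\nu e \ast a \ast e' \equiv e \ast X_\nu a \ast e',
    \end{equation*}
    so $X_\nu e \ast a' \equiv X_\nu a \ast e'$. Subtracting this from $X_\nu(e \ast a') \equiv X_\nu(a \ast e')$ gives $e \ast X_\nu a' \equiv a \ast X_\nu e'$. Starting from $(a',e') = (a,e)$, we obtain $e \ast (pa) \equiv a \ast (pe)$ for every monomial $p$.

    So, for almost every $s$ with $\theta\cdot s > -\delta$, the function $x \mapsto a(x)e(s-x) - e(x)a(s-x)$ in $L^1_c$ has vanishing moments and is zero. Therefore, $a(x)e(y) = e(x)a(y)$ for almost all $x,y$ in $\{\theta\cdot x > -\delta/2\}$. Since $e$ is non-zero on a subset of positive measure of this half-space, $a$ is a multiple of $e$ there.
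\end{proof}

The exponentials will be $\rme^{z_k\cdot x}$, with $z_k$ tending to infinity roughly in the direction $\theta$. Let $y_k,\rho_k > 0$ satisfy $\rho_k \to \infty$ and $\rho_k/y_k \to 0$. For every $a \in \calA$, we have, uniformly in $\abs{z - y_k\theta} \leq 8\rho_k$,
\begin{equation}\label{eq:growth}
    \int \abs{a(x)} \rme^{\Re z\cdot x} \dd x \leq
    \begin{cases}
        \rme^{o(\rho_k)} & \mbox{in general}, \\
        \rme^{-\rho_k} & \mbox{if $a$ is negligible and $k$ is large}.
    \end{cases}
\end{equation}
Indeed, $\Re z\cdot x \leq y_k \theta\cdot x + 8\rho_k\abs{x}$. For any fixed $\kappa > 0$ and $x \in \supp a$, this is at most $8\kappa\rho_k$ where $\abs{x} \leq \kappa$. It is eventually at most $-2\rho_k$ where $\abs{x} \geq \kappa$.

A sequence $(z_k,\rho_k)$ is \emph{flat} for a finite set $\calE \subset \calA$ if $\abs{z_k - y_k\theta} \leq \rho_k$, with $y_k,\rho_k$ as above, and if there are $\epsilon_k \to 0$ such that
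\begin{equation}\label{eq:flat}
    \abs{A(z_k)} \geq \rme^{-\epsilon_k\rho_k}, \qquad \abs{A(z_k+w)} \leq \abs{A(z_k)}\, \rme^{\epsilon_k\abs{w}}, \qquad a \in \calE,\ \abs{w} \leq \rho_k.
\end{equation}
Such points play a role similar to that of the maximum modulus points in Wiman--Valiron theory. We find them with the maximal inequality.

\begin{lemma}\label{lem:flat}
    Every finite set $\calE$ of essential functions has a flat sequence.
\end{lemma}

\begin{proof}
    Let $p$ be the convolution of the elements of $\calE$, which is essential. We claim that, for every $k \in \bbN$, there are $y_k \geq k^2$ and $\zeta_k \in \bbC^d$ such that, with $\rho_k := y_k/k$,
    \begin{equation*}
        \abs{\zeta_k - y_k\theta} \leq \rho_k, \qquad \abs{P(\zeta_k)} \geq \rme^{-\rho_k/k}.
    \end{equation*}
    Otherwise, with $c := k^{-2}$, we have $\abs{P(y\theta + \rmi\eta)} < \rme^{-cy}$ for every $\eta \in \bbR^d$ and all sufficiently large $y$. The function
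    \begin{equation*}
        G(t) := \int_{\theta\cdot x > -c} p(x) \rme^{\rmi\eta\cdot x} \rme^{t(\theta\cdot x + c)} \dd x, \qquad t \in \bbC,
    \end{equation*}
    is then of exponential type and bounded on the positive axis as well as on the closed left half-plane. By the Phragm\'en--Lindel\"of principle, it is constant. It tends to zero as $t \to -\infty$, so $G(0) = 0$. As $\eta$ is arbitrary, $p$ is negligible, a contradiction.

    Let $\bbB_R$ be the ball of radius $R$ about the origin in $\bbC^d = \bbR^{2d}$. For $a \in \calE$, consider the subharmonic functions
    \begin{equation*}
        v_k(u) := \rho_k^{-1} \log \abs{A(y_k\theta + \rho_k u)}.
    \end{equation*}
    By \eqref{eq:growth}, $v_k \leq o(1)$ on $\bbB_8$. Since this holds for every factor of $P$, the claim gives $v_k \geq -o(1)$ at a point of $\overline{\bbB_1}$. The sub-mean value inequality on the ball of radius $7$ about that point shows that $v_k \to 0$ in $L^1(\bbB_6)$. Hence, the mass of the positive measure $\Delta v_k$ on $\bbB_5$ tends to zero. On $\bbB_5$, the function $v_k$ is the sum of the potential of this measure and a harmonic function. The fundamental solution of the Laplacian and its gradient are locally integrable, so $\nabla v_k \to 0$ in $L^1(\bbB_4)$.

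    Sum the functions $(\abs{v_k} + \abs{\nabla v_k}) \mathbf{1}_{\bbB_4}$ over $a \in \calE$. By the Hardy--Littlewood inequality, there is a point $u_k \in \bbB_1$ at which the maximal function of this sum is $o(1)$. We may choose it such that all the $v_k$ are finite, and thus continuous, at $u_k$. Then, $v_k(u_k) = o(1)$. Poincar\'e's inequality, summed over dyadic balls about $u_k$, shows that the mean of $\abs{v_k - v_k(u_k)}$ over $u_k + \bbB_R$ is at most $o(1) R$, uniformly in $R \leq 2$. For $0 < \abs{u} \leq 1$, the sub-mean value inequality on $u_k + u + \bbB_{\abs{u}} \subset u_k + \bbB_{2\abs{u}}$ now gives
    \begin{equation*}
        v_k(u_k + u) - v_k(u_k) \leq o(1) \abs{u}.
    \end{equation*}
    So \eqref{eq:flat} holds with $z_k := y_k\theta + \rho_k u_k$.
\end{proof}

We need a version of \eqref{eq:flat} for all elements of a vector space at once, including those whose Laplace transform vanishes at $z_k$. It will come from integrating Wronskians, and the following minimum modulus estimate lets us avoid the zeroes on the way.

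\begin{lemma}\label{lem:path}
    Let $\varphi,\psi : \bbC \to \bbC$ be entire, with $\psi(0) = 1$ and $\abs{\psi(t)} \leq M$ for $\abs{t} \leq 8$. Then,
    \begin{align}
        \abs{\varphi(1)} &\leq M^7 \max_{\abs{t} \leq 2} \abs{\varphi\psi}, \label{eq:divide} \\
        \abs{\varphi(1)} &\leq M \abs{\varphi(0)} + 9 M^{15} \max_{\abs{t} \leq 2} \abs{\psi\varphi' - \varphi\psi'}. \label{eq:integrate}
    \end{align}
\end{lemma}

\begin{proof}
    Let $t_1,\dots,t_J$ be the zeroes of $\psi$ in $\abs{t} < 4$. Jensen's formula gives $2^J \leq M$. Write $\psi = \chi Q$ with $Q(t) := \prod_j (1 - t/t_j)$. Since $\abs{Q} \geq 1$ on $\abs{t} = 8$, we have $\abs{\chi} \leq M$ in that disc. Harnack's inequality for $\log(M/\abs{\chi})$ in $\abs{t} < 4$ yields $\abs{\chi} \geq M^{-2}$ on $\abs{t} \leq 2$.

    On the ray $\arg t = \alpha$, we have $\abs{1 - t/t_j} \geq \abs{\sin((\alpha - \arg t_j)/2)}$. The logarithm of the right-hand side has mean $-\log 2$ in $\alpha$, so $\abs{Q} \geq 2^{-J}$ on some ray. On the circle $\abs{t} = R$, we have $\abs{1 - t/t_j} \geq \abs{R - \abs{t_j}}/4$. Here, the logarithm has mean at least $-\log(8\rme)$ over $R \in [1,2]$, so $\abs{Q} \geq (8\rme)^{-J} \geq M^{-5}$ on one of these circles.

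    Thus, $\abs{\psi} \geq M^{-7}$ on a circle $\abs{t} = R \in [1,2]$ and on one of its radii. The maximum principle gives \eqref{eq:divide}. Every point of the circle can be reached from the origin by a path of length less than $9$ along the radius and the circle. Integrating $(\varphi/\psi)'$ along these paths and using the maximum principle again gives \eqref{eq:integrate}.
\end{proof}

Call a subspace $V \subset \calA^q$ \emph{essential} if each of its non-zero elements has an essential component. Laplace transforms and convolutions of vectors are taken componentwise. We only need the case $q = 1$ of the next lemma, but the induction passes through larger $q$.

\begin{lemma}\label{lem:uniform}
    Let $V \subset \calA^q$ be essential of dimension $n \geq 1$. There are a finite set $\calE$ of essential functions and constants $C > 0$ and $c \in (0,1]$ with the following property. For every flat sequence for $\calE$, there are $\epsilon_k \to 0$ such that, with
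    \begin{equation*}
        \norm{a}_{k,n}^2 := \sum_{\abs{\alpha} < n} \abs{\partial^\alpha A(z_k)}^2,
    \end{equation*}
    we have, for all large $k$ and all $a \in V$,
    \begin{align}
        \abs{A(z_k+w)} &\leq C (1+\abs{w})^{n-1} \rme^{\epsilon_k\abs{w}} \norm{a}_{k,n}, \qquad \abs{w} \leq c\rho_k, \label{eq:upper} \\
        \norm{a}_{L^1} &\leq \rme^{\epsilon_k\rho_k} \norm{a}_{k,n}. \label{eq:lower}
    \end{align}
\end{lemma}

\begin{proof}
    We use induction on $n$, for all $q$ simultaneously, and allow the null sequence $\epsilon_k$ to change from line to line. Fix a non-zero $a_0 \in V$ and put its essential components into $\calE$. Let $e$ be the one among them for which $\abs{E(z_k)}$ is largest. This choice depends on $k$, but there are only finitely many possibilities. We carry out the construction below for each of them, and take the union of the resulting sets $\calE$ and the worst constants. By \eqref{eq:growth} and \eqref{eq:flat},
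    \begin{equation}\label{eq:pivot}
        \abs{E(z_k)} = \rme^{o(\rho_k)}, \qquad \abs{A_0(z_k+w)} \leq C \abs{E(z_k)} \rme^{\epsilon_k\abs{w}}, \quad \abs{w} \leq \rho_k.
    \end{equation}
    This settles the case $n = 1$.

    Let $n > 1$. Write $a^\circ$ for the component of $a \in V$ in the position that $e$ has in $a_0$, and define
    \begin{equation*}
        \widetilde a := \Big( e \ast a - a^\circ \ast a_0,\ (e \ast X_\nu a^\circ - a^\circ \ast X_\nu e)_{\nu=1}^d \Big) \in \calA^{q+d}.
    \end{equation*}
    The map $a \mapsto \widetilde a$ is linear and annihilates $a_0$. Suppose that all components of $\widetilde a$ are negligible. By Lemma~\ref{lem:wronskian}, $a^\circ - \lambda e$ is negligible for some $\lambda$. So the components of $e \ast (a - \lambda a_0)$, and hence those of $a - \lambda a_0$, are negligible. This forces $a = \lambda a_0$. The image of $V$ is therefore essential of dimension $n-1$, and we add to $\calE$ the set which the induction hypothesis provides for it.

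    The Laplace transform of $\widetilde a$ is
    \begin{equation*}
        \widetilde A = \big( EA - A^\circ A_0,\ E \nabla A^\circ - A^\circ \nabla E \big).
    \end{equation*}
    By \eqref{eq:pivot} and Cauchy's estimates, the derivatives of $A_0$ of order less than $n$ at $z_k$ are bounded by $C\abs{E(z_k)}$. The Leibniz rule gives
    \begin{equation}\label{eq:leibniz}
        \norm{\widetilde a}_{k,n-1} \leq C \abs{E(z_k)} \norm{a}_{k,n}.
    \end{equation}
    By the induction hypothesis, there is thus a $c' \in (0,1]$ with
    \begin{equation}\label{eq:induction}
        \abs{\widetilde A(z_k+w)} \leq C (1+\abs{w})^{n-2} \rme^{\epsilon_k\abs{w}} \abs{E(z_k)} \norm{a}_{k,n}, \qquad \abs{w} \leq c'\rho_k.
    \end{equation}

    For $\abs{w} \leq c'\rho_k/8$, Lemma~\ref{lem:path} applies to $\psi(t) := E(z_k+tw)/E(z_k)$ with $M = \rme^{8\epsilon_k\abs{w}}$. For $\varphi(t) := A^\circ(z_k+tw)$, we have
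    \begin{equation*}
        (\psi\varphi' - \varphi\psi')(t) = w \cdot (E \nabla A^\circ - A^\circ \nabla E)(z_k+tw) / E(z_k).
    \end{equation*}
    So \eqref{eq:integrate} and \eqref{eq:induction} prove \eqref{eq:upper} for the component $A^\circ$. Together with \eqref{eq:pivot} and \eqref{eq:induction}, this gives a bound of the same form for
    \begin{equation*}
        EA/E(z_k) = \big( (EA - A^\circ A_0) + A^\circ A_0 \big) / E(z_k).
    \end{equation*}
    Applying \eqref{eq:divide} to each component of $A(z_k+tw)$ proves \eqref{eq:upper} with $c := c'/16$.

    Finally, write $a = \lambda a_0 + a_1$, with $a_1$ in a fixed complement of $\bbC a_0$ in $V$. The induction hypothesis, \eqref{eq:pivot} and \eqref{eq:leibniz} give
    \begin{equation*}
        \norm{a_1}_{L^1} \leq C \norm{\widetilde a}_{L^1} \leq \rme^{o(\rho_k)} \norm{a}_{k,n}.
    \end{equation*}
    Applying \eqref{eq:growth} to a basis of $V$, we also find $\abs{\lambda E(z_k)} \leq \abs{A^\circ(z_k)} + \rme^{o(\rho_k)} \norm{a_1}_{L^1}$. These two estimates and \eqref{eq:pivot} imply \eqref{eq:lower}.
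\end{proof}

We can now pass to the limit. This is where the test functions have to be analytic.

\begin{lemma}\label{lem:limit}
    Let $V \subset \calA$ be essential of dimension $n \geq 1$. There is a finite set $\calE$ of essential functions such that, along a subsequence of any flat sequence for $\calE$, there are bases $(a_{i,k})_{i=1}^n$ of $V$ with
    \begin{equation*}
        \int a_{i,k}(x)\, m(x)\, \rme^{z_k\cdot x} \dd x \to (p_i(\partial) m)(0) \qquad \mbox{for all real-analytic } m : \bbR^d \to \bbC.
    \end{equation*}
    Here, $p_1,\dots,p_n$ form a basis of a differentiation-invariant space of polynomials.
\end{lemma}

\begin{proof}
    Fix a basis $(a_i)$ of $V$. For each $n$-tuple $\boldsymbol\alpha$ of multi-indices $\alpha_j$ with $\abs{\alpha_j} < n$, the function $W_{\boldsymbol\alpha} := \det(\partial^{\alpha_j} A_i)_{i,j}$ is the Laplace transform of an element of $\calA$. Let $\calE$ consist of the essential ones among these elements and of the set from Lemma~\ref{lem:uniform}.

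    By \eqref{eq:lower}, $\norm{\cdot}_{k,n}$ is a Hilbert space norm on $V$ for large $k$. Let $(a_{i,k})_i$ be an orthonormal basis for it and set $\Phi_{i,k}(w) := A_{i,k}(z_k+w)$. Again by \eqref{eq:lower}, the coefficients of $a_{i,k}$ in the fixed basis are at most $\rme^{o(\rho_k)}$ in modulus. By \eqref{eq:upper} and Montel's theorem, $\Phi_{i,k} \to p_i$ locally uniformly along a subsequence, where $\abs{p_i(w)} \leq C(1+\abs{w})^{n-1}$. So the $p_i$ are polynomials of degree less than $n$. The vectors $(\partial^\alpha p_i(0))_{\abs{\alpha}<n}$ are orthonormal, so the $p_i$ are linearly independent.

    Next, we have
    \begin{equation*}
        \det(\partial^{\alpha_j} \Phi_{i,k}(w))_{i,j} = c_k W_{\boldsymbol\alpha}(z_k+w), \qquad \abs{c_k} \leq \rme^{o(\rho_k)}.
    \end{equation*}
    The limit $\det(\partial^{\alpha_j} p_i(w))_{i,j}$ vanishes by \eqref{eq:growth} if $W_{\boldsymbol\alpha}$ comes from a negligible function. Otherwise, \eqref{eq:flat} shows that its modulus is maximal at $w = 0$. In both cases, it is constant in $w$. These determinants are the Pl\"ucker coordinates of the span of the $p_i(\cdot + w)$ in the space of polynomials of degree less than $n$. So the span of the $p_i$ is invariant under translation, and hence under differentiation.

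    Let $m$ be real-analytic with Taylor series $\sum_\alpha \mu_\alpha x^\alpha$ at the origin. Choose $\kappa > 0$ so small that the series represents $m$ for $\abs{x} \leq \kappa$ and $\sum_\alpha \abs{\mu_\alpha} (2\rme\kappa)^{\abs{\alpha}} < \infty$. The parts of the $a_i$ in $\abs{x} > \kappa$ are negligible, so \eqref{eq:growth} gives
    \begin{equation}\label{eq:tail}
        \int_{\abs{x} > \kappa} \abs{a_{i,k}(x)} \rme^{\Re(z_k+w)\cdot x} \dd x \leq \rme^{-\rho_k/2}, \qquad \abs{w} \leq \rho_k,
    \end{equation}
    for large $k$. Fix $i$. By \eqref{eq:tail}, the functions
    \begin{equation*}
        \Psi_k(w) := \int_{\abs{x} \leq \kappa} a_{i,k}(x) \rme^{(z_k+w)\cdot x} \dd x
    \end{equation*}
    also converge to $p_i$ locally uniformly. For large $k$, they satisfy $\abs{\Psi_k(w)} \leq C_\kappa \rme^{2\kappa\abs{w}}$ on all of $\bbC^d$. For $\abs{w} \leq c\rho_k$, this follows from \eqref{eq:upper} and \eqref{eq:tail}. For $\abs{w} > c\rho_k$, it follows from the bound $\rme^{o(\rho_k)} \rme^{\kappa\abs{w}}$ given by \eqref{eq:growth}. Cauchy's estimates on the polydisc with radii $\alpha_\nu/(2\kappa)$ yield
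    \begin{equation*}
        \abs{\partial^\alpha \Psi_k(0)} \leq C_\kappa (2\rme\kappa)^{\abs{\alpha}}
    \end{equation*}
    for all multi-indices $\alpha$. By dominated convergence,
    \begin{equation*}
        \int_{\abs{x} \leq \kappa} a_{i,k}(x) m(x) \rme^{z_k\cdot x} \dd x = \sum_\alpha \mu_\alpha \partial^\alpha \Psi_k(0) \to \sum_\alpha \mu_\alpha \partial^\alpha p_i(0) = (p_i(\partial)m)(0).
    \end{equation*}
    The integral over $\abs{x} > \kappa$ tends to zero by \eqref{eq:tail}.
\end{proof}

For almost every direction $\theta$, an arbitrary finite-dimensional space splits into translates of essential ones. This completes item 2.

\begin{corollary}\label{cor:limit}
    Let $V,V' \subset L^1_c$ be non-zero finite-dimensional spaces. There are points $z_k \in \bbC^d$ and bases $(a_{i,k})_i$ of $V$ and $(b_{j,k})_j$ of $V'$ such that, for all real-analytic $m : \bbR^d \to \bbC$,
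    \begin{equation*}
        \int a_{i,k}(x) m(x) \rme^{z_k\cdot x} \dd x \to \tau_i(m), \qquad \int b_{j,k}(y) m(y) \rme^{-z_k\cdot y} \dd y \to \tau_j'(m).
    \end{equation*}
    Here, $(\tau_i)_i$ and $(\tau'_j)_j$ are bases of spaces $M$ and $M'$ of finitely supported distributions that are closed under multiplication by polynomials.
\end{corollary}

\begin{proof}
    After reflecting the elements of $V'$ in the origin, we may use $\rme^{z_k\cdot y}$ for both spaces.

    Only countably many sets occur as supports of elements of $V$. Indeed, for each ball $U$ with rational centre and radius, let $V_U$ be the subspace of elements vanishing on $U$. Any intersection of such subspaces is a finite intersection, so there are countably many of them. The support of $a$ is determined by the intersection of all $V_U$ that contain $a$. The same applies to $V'$. The support function of a non-empty compact set is differentiable at almost every $\theta$, and $\theta\cdot x$ then has a unique maximiser on the set. We can therefore fix a unit vector $\theta$ such that $\theta\cdot x$ has a unique maximiser on $\supp a$, the \emph{tip} of $a$, for every non-zero $a \in V \cup V'$.

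    For $c \in \bbR$, let $V^c$ be a complement of $\{a \in V \,;\, \supp a \subset \{\theta\cdot x < c\}\}$ in $\{a \in V \,;\, \supp a \subset \{\theta\cdot x \leq c\}\}$. Then, $V$ is the direct sum of the finitely many non-zero $V^c$. All non-zero elements of $V^c$ have the same tip $x_c$: if two of them had different tips, both points would maximise $\theta\cdot x$ on the support of their sum. So $\T_{-x_c} V^c$ is an essential subspace of $\calA$. We decompose $V'$ in the same way.

    Lemma~\ref{lem:limit} provides a finite set of essential functions for each summand, and Lemma~\ref{lem:flat} provides a flat sequence for the union of these sets. We pass to a subsequence that works for all summands. Then, we translate the bases back and multiply them by $\rme^{-z_k\cdot x_c}$. The limits belonging to $V^c$ are supported at $x_c$, and these points are distinct because $\theta\cdot x_c = c$. So the limits are linearly independent. Their span is closed under multiplication by polynomials because the spaces in Lemma~\ref{lem:limit} are differentiation-invariant. The same holds for $V'$.
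\end{proof}

We turn to item 3, which is the principle announced in the introduction.

\begin{theorem}[From low rank to sparsity]\label{thm:criterion}
    Let $\mathcal M$ be a family of real-analytic masks on $\bbR^d$. If a non-zero kernel of rank at most $n$ is invisible to every $m \in \mathcal M$, then there are $\ell \in \bbR^d$ and a non-zero $n$-sparse distribution $\tau$ such that
    \begin{equation*}
        \tau(m \T_\ell \overline m) = 0, \qquad m \in \mathcal M.
    \end{equation*}
\end{theorem}

\begin{proof}
    The kernel $K$ lies in $V \otimes V'$ for spaces $V,V' \subset L^1_c$ of dimension at most $n$. Expand it in the bases from Corollary~\ref{cor:limit} as $K = \sum_{i,j} c_{ij}^{(k)} a_{i,k} \otimes b_{j,k}$. Along a subsequence, the matrices $c^{(k)}/\abs{c^{(k)}}$ converge to a matrix $c \neq 0$. Then,
    \begin{equation*}
        S_0 := \sum_{i,j} c_{ij}\, \tau_i \otimes \tau_j'
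    \end{equation*}
    is a non-zero element of $M \otimes M'$. Evaluate \eqref{eq:invisible} at $z = z_k + w$, divide by $\abs{c^{(k)}}$ and let $k \to \infty$. This gives
    \begin{equation*}
        S_0 \big( m(x) \overline{m(y)} \rme^{w\cdot(x-y)} \big) = 0, \qquad w \in \bbC^d,\ m \in \mathcal M.
    \end{equation*}
    Differentiating at $w = 0$, we see that $p(x-y) S_0$ annihilates every $m \otimes \overline m$, for every polynomial $p$.

    These multiples of $S_0$ form a non-zero subspace of the finite-dimensional space $M \otimes M'$. The commuting operators of multiplication by $x_\nu - y_\nu$ preserve this subspace and thus have a common eigenvector $S$ in it. So $(x_\nu - y_\nu - \ell_\nu) S = 0$ for all $\nu$, and $\ell$ is real because $\supp S$ is not empty. For smooth $\varphi$, the difference $\varphi(x,y) - \varphi(x,x-\ell)$ is a combination of the functions $x_\nu - y_\nu - \ell_\nu$ with smooth coefficients. Therefore,
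    \begin{equation*}
        S(\varphi) = \tau\big( x \mapsto \varphi(x,x-\ell) \big), \qquad \mbox{where } \tau(\psi) := S(\psi \otimes 1).
    \end{equation*}
    It follows that $\tau \neq 0$ and $\tau(m \T_\ell \overline m) = S(m \otimes \overline m) = 0$. Since $\tau \in M$, it is $n$-sparse.
\end{proof}

For exponential masks, the linear problem can be solved by hand.

\begin{corollary}\label{cor:exponential}
    Let $K$ be a kernel of rank at most $n$ that is invisible to $x \mapsto \rme^{2\pi\omega\cdot x}$ for all $\omega \in \Omega \subset \bbR^d$. Then, $K = 0$ in each of the following cases:
    \begin{enumerate}
        \item[(i)] $d = 1$ and $\Omega$ has at least $n$ elements;
        \item[(ii)] $n = 2$ and $\Omega$ is not contained in an affine hyperplane.
    \end{enumerate}
\end{corollary}

\begin{proof}
    If $K \neq 0$, Theorem~\ref{thm:criterion} gives a non-zero $\tau$ as in \eqref{eq:sparse} for which
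    \begin{equation*}
        \tau(\rme^{4\pi\omega\cdot x}) = \sum_i p_i(4\pi\omega) \rme^{4\pi\omega\cdot x_i}
    \end{equation*}
    vanishes on $\Omega$. Taking real or imaginary parts, we may assume that the $p_i$ are real, not all zero, and of degree less than $n_i$. In case (i), Rolle's theorem shows that such a sum has at most $\sum_i n_i - 1 < n$ real zeroes. In case (ii), it is a combination of two real exponentials or the product of an exponential and an affine function. Its zero set is then empty or a hyperplane.
\end{proof}

Item 4 is a dimension count of the kind used by Sontag \cite{S} in parameter identification.

\begin{lemma}\label{lem:generic}
    Let $Y \subset \bbR^p$ be open and let $u : Y \times \bbR^d \to \bbC^q$ be real-analytic. Suppose that the components of $u(y,\cdot)$ are linearly independent for each $y \in Y$, and let $N \geq p+q$. Then, for almost every $(\omega_1,\dots,\omega_N) \in (\bbR^d)^N$, the vectors $u(y,\omega_j)$ span $\bbC^q$ for all $y \in Y$.
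\end{lemma}

\begin{proof}
    Suppose that the span has dimension $k < q$ at some $(y,\omega_1,\dots,\omega_N)$. After a permutation, the first $k$ vectors form a basis of it. Let $G(y,\omega_1,\dots,\omega_k,\omega)$ be the Gram determinant of these $k$ vectors and $u(y,\omega)$. This is a real-valued real-analytic function. At the given $y,\omega_1,\dots,\omega_k$, it does not vanish identically in $\omega$, but it vanishes at $\omega = \omega_j$ for all $j > k$. So there are multi-indices $\alpha_j$ with
    \begin{equation*}
        \partial_\omega^{\alpha_j} G(y,\omega_1,\dots,\omega_k,\omega_j) = 0, \qquad \nabla_\omega \partial_\omega^{\alpha_j} G(y,\omega_1,\dots,\omega_k,\omega_j) \neq 0, \qquad j > k.
    \end{equation*}
    For $j > k$, the variable $\omega_j$ occurs in only one of the equations. These conditions thus define a submanifold of $Y \times (\bbR^d)^N$ of codimension $N - k > p$, whose projection to $(\bbR^d)^N$ is a null set. There are countably many choices of $k$, the permutation and the $\alpha_j$.
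\end{proof}

\section{The main results}

We begin with general windows. For $d,r \in \bbN$, let
\begin{equation*}
    N(d,r) :=
    \begin{cases}
        2r(d+1) + d & \mbox{if } r = 1 \mbox{ or } d \leq 2, \\[2pt]
        \binom{2r-1+d}{d} + d(2r+1) & \mbox{otherwise}.
    \end{cases}
\end{equation*}

\begin{theorem}[Main result]\label{thm:main}
    Let $g \in L^2(\bbR^d)$ be a non-zero window whose Fourier transform is real-analytic on $\bbR^d$, let $r \in \bbN$ and let $N \geq N(d,r)$. Then, $\{\omega_1,\dots,\omega_N\}$ is $r$-determining for $g$, for almost every $(\omega_1,\dots,\omega_N) \in (\bbR^d)^N$.
\end{theorem}

\begin{proof}
    Let $n := 2r$. The masks of Lemma~\ref{lem:reduction} satisfy $m_\omega \T_\ell \overline{m_\omega} = \T_\omega w_\ell$, where $w_\ell := \overline{\widehat g}\, \T_\ell \widehat g$. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:criterion}, it suffices to show the following for almost every choice of bins: there is no pair of a lag $\ell$ and a non-zero $n$-sparse $\tau$ with $\tau(\T_{\omega_j} w_\ell) = 0$ for all $j$.

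    The function $w_\ell$ is integrable, and it is non-zero because $\widehat g$ is real-analytic. If $\tau \neq 0$ is finitely supported, then $\omega \mapsto \tau(\T_\omega w_\ell)$ is the convolution of $\tau$ and $w_\ell(-\cdot)$. Its Fourier transform is the product of a non-zero entire function and a non-zero continuous function, so it does not vanish identically.

    Consider now a family of $q$ linearly independent, finitely supported distributions $\tau_1,\dots,\tau_q$ and a lag $\ell$, with points and coefficients depending analytically on $p$ real parameters. By the previous paragraph, Lemma~\ref{lem:generic} applies to $u := (\tau_i(\T_\omega w_\ell))_{i=1}^q$. It shows that almost every choice of $N \geq p+q$ bins excludes all non-zero linear combinations of the $\tau_i$, for all values of the parameters. It remains to cover the pairs $(\ell,\tau)$, with $\tau$ as in \eqref{eq:sparse}, by countably many families with $p + q \leq N(d,r)$.

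    For fixed $k$ and $n_1,\dots,n_k$, we take $\ell$ and the distinct points $x_1,\dots,x_k$ as parameters. As distributions, we take all derivatives of order less than $n_i$ at $x_i$. Then,
    \begin{equation*}
        p = d(k+1) \leq d(n+1), \qquad q = \sum_{i=1}^k \binom{n_i-1+d}{d} \leq \binom{n-1+d}{d},
    \end{equation*}
    where we use that $\frac1n \binom{n-1+d}{d}$ is non-decreasing in $n$. This gives the general bound, which equals $4r+1$ for $d = 1$. For $r = 1$, the only families needed have $(p,q) = (3d,2)$ and $(p,q) = (2d,d+1)$, so $3d+2$ bins suffice.

    For $d = 2$, we take the spaces $P_i$ as parameters too. The differentiation-invariant spaces of dimension $n_i$ are the annihilators of the ideals of codimension $n_i$ in the local ring of $\bbC^2$ at the origin. By Brian\c{c}on's theorem \cite{B}, they form a complex algebraic variety of dimension $n_i - 1$. This variety is a countable union of complex manifolds of at most that dimension, on each of which we can choose coordinates and a holomorphically varying basis of $P_i$. We obtain families with
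    \begin{equation*}
        p \leq 2 + \sum_{i=1}^k \big( 2 + 2(n_i - 1) \big) \leq 2 + 2n, \qquad q = \sum_{i=1}^k n_i \leq n,
    \end{equation*}
    so that $p + q \leq 6r + 2$.
\end{proof}

The Gaussian shows that a number of bins which works for all these windows has to grow at least linearly in $d$ for $r = 1$, and at least linearly in $r$ for $d = 1$. For $d = r = 1$, the sufficiency part of the next theorem is the result of \cite{W}.

\begin{theorem}\label{thm:gauss}
    Let $\phi(t) := \rme^{-\pi\abs{t}^2}$ and let $\Omega \subset \bbR^d$.
    \begin{enumerate}
        \item[(i)] For $d = 1$, the set $\Omega$ is $r$-determining for $\phi$ if and only if it has at least $2r$ elements.
        \item[(ii)] For any $d$, the set $\Omega$ is $1$-determining for $\phi$ if and only if it is not contained in an affine hyperplane.
    \end{enumerate}
\end{theorem}

\begin{proof}
    The masks are $m_\omega(\xi) = \phi(\omega) \phi(\xi) \rme^{2\pi\omega\cdot\xi}$. After absorbing $\phi \otimes \phi$ into the kernel of Lemma~\ref{lem:reduction}, we obtain the sufficiency of both conditions from Corollary~\ref{cor:exponential}.

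    For the necessity, let $\chi$ be the indicator function of a small ball about the origin and define $u_s$ by $\widehat u_s := (\T_s \chi)/\phi$, for $s \in \bbR^d$. A change of variables gives
    \begin{equation*}
        \abs{\calV_\phi u_s(x,\omega)}^2 = \rme^{4\pi\omega\cdot s} \abs{\calV_\phi u_0(x,\omega)}^2.
    \end{equation*}
    If $\Omega \subset \{\omega \,;\, \omega\cdot s = c\}$ with $s \neq 0$, then $u_s$ and $\rme^{2\pi c} u_0$ have the same magnitudes in all bins but different spectra. This proves (ii).

    For (i), we may assume that $\Omega$ has exactly $2r-1$ elements. Given $s_1 < \dots < s_{2r}$, there is a non-zero $c \in \bbR^{2r}$ with $\sum_k c_k \rme^{4\pi\omega s_k} = 0$ on $\Omega$. By Descartes' rule of signs for exponential sums, the $c_k$ are non-zero and alternate in sign. Let $f$ and $h$ consist of the functions $\abs{c_k}^{1/2} u_{s_k}$ with $k$ odd and $k$ even, respectively. Then, $\abs{\calV_\phi f} = \abs{\calV_\phi h}$ on $\bbR \times \Omega$, while $f$ and $h$ have disjoint spectra if the ball is small enough.
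\end{proof}

\begin{remark}
    Growth in $d$ is unavoidable for every radial window, because of the vortex ambiguity known from optics \cite{GSG}. If $\Omega$ has between $1$ and $d-1$ elements, its affine hull is orthogonal to some plane. Let $\eta_1,\eta_2$ be orthonormal coordinates of the projection of $\xi - \omega_1$ to this plane, where $\omega_1 \in \Omega$. Let $\widehat f_\pm(\xi) := \eta_1 \pm \rmi\eta_2$ for $\abs{\xi - \omega_1} \leq 1$, and $\widehat f_\pm(\xi) := 0$ otherwise. The masks are invariant under rotations and reflections of $(\eta_1,\eta_2)$. So, for $\omega \in \Omega$, the functions $\abs{\calV_g f_\pm(\cdot,\omega)}$ are invariant under rotations of the plane and are exchanged by a reflection of it. They therefore agree, although $f_+ \not\sim f_-$.
\end{remark}

Finally, we show that an arbitrarily small perturbation of the Gaussian removes the dependence on the dimension. Let $d \geq 2$ and write $\xi = (s,\xi') \in \bbR \times \bbR^{d-1}$. For an entire map $\gamma : \bbC \to \bbC^{d-1}$, we define the \emph{twisted Gaussian} $g_\gamma$ by
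\begin{equation*}
    \overline{\widehat g_\gamma(s,\xi')} := \phi(\xi) \exp\big( \gamma(\rme^{2\pi\rmi s}) \cdot \xi' \big).
\end{equation*}
It is a Schwartz function, and $g_{\epsilon\gamma} \to \phi$ in the Schwartz topology as $\epsilon \to 0$. Bins that differ by integer multiples of the first unit vector $e_1$ see the same twist, so the one-dimensional theory applies to each such group of bins. The variable $s$ then supplies a continuum of masks in $\xi'$, and these take the place of further bins.

\begin{theorem}[Dimension-free uniqueness]\label{thm:twisted}
    Let $d \geq 2$. There is an entire map $\gamma : \bbC \to \bbC^{d-1}$ such that, for all $\epsilon > 0$ and $r \in \bbN$, the set
    \begin{equation*}
        \Omega_r := \big\{ \tfrac{k}{2r} e_1 \,;\, k = 0,1,\dots,4r^2-1 \big\}
    \end{equation*}
    is $r$-determining for $g_{\epsilon\gamma}$. For $r = 1$, that is, for the four bins $0, \frac12 e_1, e_1, \frac32 e_1$, the conclusion also holds for the explicit choice $\gamma(y) = (y,y^3,\dots,y^{2d-3})$.
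\end{theorem}

\begin{proof}
    We choose $\gamma$ such that, for every $n \in \bbN$, the curve
    \begin{equation}\label{eq:dense}
        \bbC\setminus\{0\} \ni y \mapsto \big( \gamma(\rme^{-2\pi\rmi j/n} y) \big)_{j=0}^{n-1} \in (\bbC^{d-1})^n
    \end{equation}
    has dense image. Such maps exist by Baire's theorem in the topology of locally uniform convergence. Indeed, the maps whose curve meets a given open ball form an open set. To see that this set is dense, take any $\gamma$ and any disc about the origin, and fix $y_0$ outside the closed disc. Let $Q$ be a polynomial map such that the curve of $\gamma + Q$ lies in the ball at $y_0$. The same then holds for $\gamma(y) + (y/y_0)^{nL} Q(y)$, which tends to $\gamma$ uniformly on the disc as $L \to \infty$. The density of \eqref{eq:dense} is unaffected by multiplying $\gamma$ by $\epsilon$.

    Let $n := 2r$ and $\delta_j(s) := \epsilon\gamma(\rme^{2\pi\rmi(s - j/n)})$. For $j,l \in \{0,\dots,n-1\}$, the mask of the bin $(l + j/n)e_1$ is a constant multiple of
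    \begin{equation*}
        \phi(\xi)\, \rme^{2\pi(l + j/n)s}\, \rme^{\delta_j(s)\cdot\xi'}.
    \end{equation*}
    Suppose that $\Omega_r$ is not $r$-determining. By Lemma~\ref{lem:reduction}, a non-zero kernel $K$ of rank at most $n$ is invisible to all these masks. Write $(\phi \otimes \phi) K = \sum_{i=1}^q a_i \otimes b_i$, where $1 \leq q \leq n$ and both families $(a_i)$ and $(b_i)$ are linearly independent. For almost all $s,t \in \bbR$, the partial Laplace transforms
    \begin{equation*}
        F(s,u) := \Big( \int a_i(s,\xi') \rme^{u\cdot\xi'} \dd \xi' \Big)_{i=1}^q, \qquad G(t,u) := \Big( \int b_i(t,\xi') \rme^{u\cdot\xi'} \dd \xi' \Big)_{i=1}^q
    \end{equation*}
    are entire in $u \in \bbC^{d-1}$.

    Fix $j$ and $\zeta \in \bbC^{d-1}$. By \eqref{eq:invisible} with $z = (z_1,\zeta)$, the one-dimensional kernel
    \begin{equation*}
        (s,t) \mapsto F\big(s,\zeta + \delta_j(s)\big) \cdot G\big(t,-\zeta + \overline{\delta_j(t)}\big)
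    \end{equation*}
    is invisible to the $n$ masks $\rme^{2\pi(l + j/n)s}$, where $l = 0,\dots,n-1$. It has rank at most $n$, so it vanishes almost everywhere by Corollary~\ref{cor:exponential}(i). Using a countable dense set of $\zeta$ and continuity, we can make the exceptional set independent of $j$ and $\zeta$. By Fubini's theorem, there is a set $\Sigma \subset \bbR$ of full measure such that, for each $s \in \Sigma$ and almost every $t$,
    \begin{equation}\label{eq:orthogonal}
        F\big(s,\delta_j(s) + \overline{\delta_j(t)} - u\big) \cdot G(t,u) = 0, \qquad u \in \bbC^{d-1},\ j = 0,\dots,n-1.
    \end{equation}

    Since the $a_i$ are linearly independent, the vectors $F(s,u)$ with $s \in \Sigma$ and $u \in \bbC^{d-1}$ span $\bbC^q$. We may thus choose $s_0,\dots,s_{q-1} \in \Sigma$ such that the entire function
    \begin{equation*}
        D(u_0,\dots,u_{q-1}) := \det\big( F(s_j,\delta_j(s_j) + u_j) \big)_{j=0}^{q-1}
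    \end{equation*}
    is not identically zero. For all $t$ in a set of positive measure, $G(t,\cdot)$ is not identically zero, and is therefore non-zero on a dense set. For almost all such $t$, \eqref{eq:orthogonal} and continuity in $u$ give
    \begin{equation}\label{eq:determinant}
        D\big( \delta_0^*(t) - u, \dots, \delta_{q-1}^*(t) - u \big) = 0, \qquad u \in \bbC^{d-1},
    \end{equation}
    where $\delta_j^*(t) := \overline{\delta_j(\overline t)}$. The $\delta_j^*$ are entire, so \eqref{eq:determinant} holds for all $t \in \bbC$. By the density of \eqref{eq:dense}, $D$ vanishes on a dense set, a contradiction.

    It remains to treat $r = 1$ with the explicit $\gamma$. The argument up to and including the extension of \eqref{eq:determinant} to all $t \in \bbC$ is unchanged. If $q = 1$, then \eqref{eq:determinant} already says that $D = 0$. If $q = 2$, a change of the bases $(a_i)$ and $(b_i)$ ensures that the second component of $F(s_j,\cdot)$ is not identically zero for $j = 0,1$. Let $R_j(u)$ be the quotient of the two components of $F(s_j,\delta_j(s_j) + u)$. Then, \eqref{eq:determinant} is the identity
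    \begin{equation*}
        R_1\big(u + \delta_1^*(t) - \delta_0^*(t)\big) = R_0(u)
    \end{equation*}
    of meromorphic functions. Differentiating in $t$ shows that the derivative of $R_1$ in the direction $(\delta_1^* - \delta_0^*)'(t)$ vanishes for every $t$. The components of this vector are non-zero multiples of $\rme^{-2\pi\rmi(2\nu-1)t}$, for $\nu = 1,\dots,d-1$, so these directions span $\bbC^{d-1}$. Hence, $R_1$ is constant and $R_0$ is the same constant. Again, $D = 0$, a contradiction.
\end{proof}

\begin{remark}
    Bandlimitedness cannot be omitted from Theorem~\ref{thm:twisted}. The set $\Omega_r$ lies in a lattice, and no window determines all of $L^2(\bbR^d)$ from a lattice of bins, even when all times are observed \cite{GL2}.
\end{remark}

\end{document}
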